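# RECOVERING THE SHOCKS OF A LÉVY DRIVEN MARKOV HAZARD: NECESSARY AND SUFFICIENT CONDITIONS ON THE LÉVY MEASURE

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how the Lévy measure affects posterior inference for the hazard rate $x(t)=\int_{[0,t]}e^{-a(t-u)}\,dL(u)$, with $a$ known or unknown. The data are right censored on a bounded interval, and the true hazard has this form with $K<\infty$ shocks after time zero. Let $\rho$ be the Lévy density of the jump sizes. We assume mild regularity and that $\kappa=\lim_{s\to0}s\rho(s)$ exists in $[0,\infty]$. The posterior for $(x,a)$ contracts at rate $n^{-1/2}$ if and only if $\kappa<\infty$. It does so uniformly over bounded shock sizes if and only if $0<\kappa<\infty$. It merges with the posterior of an oracle who knows $K$ if and only if $\kappa=0$. The number of latent clusters is consistent for $K$ if and only if $\int_{s^2}^s\rho\to0$. The gamma process has a biased limiting posterior and creates of order $\log n$ spurious clusters. A gamma prior of shape $\zeta$ on its precision removes the bias, but the posterior probability of the correct number of clusters then tends to $2^{-K-\zeta}$.

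*Key words and phrases:* Bayes nonparametrics, Bernstein–von Mises theorem, change point, gamma process, Lévy driven Markov process, number of clusters, oracle property.

## 1. Introduction

A mixture prior for a hazard rate requires a kernel and a Lévy measure. Dykstra and Laud (1981) and Lo and Weng (1989) used gamma processes, and James (2005) derived the posterior for a general Lévy measure. Nieto-Barajas and Walker (2004) introduced the exponential kernel, which makes the hazard a Markov process, and departed from earlier practice by driving it with finitely many jumps. Their argument for this choice was that the process can be simulated exactly. Here we ask whether the choice matters for inference.

The existing theory does not answer this. Weak consistency, proved by Nieto-Barajas and Walker for their prior, also holds with infinitely many jumps (De Blasi, Peccati and Prünster (2009), Del Sole, Lijoi and Prünster (2026)). General rate theorems, such as that of Donnet, Rivoirard, Rousseau and Scricciolo (2017), do not describe the posterior at the scale $n^{-1/2}$. The Bernstein–von Mises theorems of Castillo and van der Pas (2021) are applied to histogram and wavelet priors.

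The closest work is that of Reiss and Schmidt-Hieber (2020). They found the limiting shape of the posterior under a compound Poisson prior in a support boundary model, and allowed the number of jumps to grow. There are also related results for mixtures of densities. The number of clusters is inconsistent under Dirichlet and Pitman–Yor priors (Miller and Harrison (2014)), while mixtures of finite mixtures recover the number of components (Guha, Ho and Nguyen (2021)). For certain kernels, a prior on the Dirichlet precision restores consistency (Ascolani, Lijoi, Rebaudo and Zanella (2023)). To our knowledge, no necessary and sufficient conditions on the Lévy measure have been given for such properties of a hazard mixture.

We give such conditions when the true hazard has finitely many shocks in the observation interval, as do the sample paths of the prior of Nieto-Barajas and Walker. Under the assumptions of Section 2 there are three regimes.

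| | $\kappa=0$ | $0<\kappa<\infty$ | $\kappa=\infty$ |
|---|---|---|---|
| Example | compound Poisson | gamma | stable |
| Rate $n^{-1/2}$ for $(x,a)$ | yes | yes | no |
| Same rate, uniformly in shock sizes | no | yes | no |
| Oracle property | yes | no | no |
| Spurious clusters | Poisson, mean $\propto\int_{1/n}^{1/\sqrt n}\rho$ | order $\log n$ | tend to infinity |

Thus the compound Poisson and gamma priors are each optimal in one sense, and no Lévy measure is optimal in both. This is an instance of the conflict between model identification and uniform rates described by Yang (2005).

The proofs follow the testing scheme of Ghosal, Ghosh and van der Vaart (2000). As in Rousseau and Mengersen (2011), the fate of superfluous components is decided by prior mass. The main new step is Lemma 2, which finds the relevant prior mass up to a constant factor, although there may be infinitely many jumps and $a$ is not identified among general measures $L$.

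Section 2 sets out the model and Section 3 proves concentration. Section 4 derives the limiting posteriors, and Section 5 turns these into conditions on the prior. Section 6 treats consistency for the number of shocks. Examples and a discussion are in Sections 7 and 8.

Throughout, $\epsilon=n^{-1/2}$, $|D|$ is the total mass of a measure $D$, and $c,C$ are positive constants that may change from line to line. Ga, Po and N denote gamma, Poisson and normal laws. The prior is $\Pi$ and the posterior is $\Pi_n$. The symbols $O_P$ and $o_P$ refer to the true law $\mathrm P_0$ of the data, while $O_\Pi$ and $o_\Pi$ refer to the joint law of the data and a posterior draw. Two sequences of laws *merge* if their total variation distance is $o_P(1)$.

## 2. Background and Model

Time is scaled so that the observation interval is $[0,1]$. The hazard and cumulative hazard are
$$x(t)=\int_{[0,t]}e^{-a(t-u)}\,dL(u),\qquad Z(t)=\int_0^tx(u)\,du,$$
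where $L=s_0\delta_0+L_c$. The sizes and times $(s,u)$ of the jumps of the pure jump process $L_c$ form a Poisson process with intensity
$$\nu(s,u)=\rho(s)e^{-s\beta(u)}\alpha(u),\qquad \int\min(s,1)\,d\nu<\infty .$$
We take $a$, $s_0$ and $L_c$ independent, and assume the following.

(A1) The functions $\alpha>0$ and $\beta\ge0$ are continuous on $[0,1]$, and $\rho>0$ is continuous on $(0,\infty)$. The function $s\nu(s,u)$ is bounded for $s\ge1$, and $\kappa=\lim_{s\to0}s\rho(s)$ exists in $[0,\infty]$.

(A2) The jump $s_0$ has a positive continuous density $p_0$ on $(0,\infty)$, with $sp_0(s)$ bounded. Either $a$ is fixed at its true value $a_0\ge0$, or it has a continuous density $p(a)\le Ce^{-ca}$ on $(0,\infty)$ that is positive at $a_0>0$.

(A3) The lifetimes are i.i.d. with hazard $x_0$, given by $a_0$ and $L_0=\sum_{j=0}^KJ_j\delta_{\theta_j}$. Here $J_j>0$ and $0=\theta_0<\cdots<\theta_K<\theta_{K+1}=1$. The censoring times are i.i.d., independent of the lifetimes, and at least one with positive probability.

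Let $N(t)$ count the observed deaths, let $Y(t)$ be the number at risk, and put $y=\mathrm E_0Y/n$. The likelihood ratio is
$$\Lambda_n(x)=\exp\Big\{\int\log(x/x_0)\,dN-\int(x-x_0)Y\,dt\Big\}.$$
Splitting its logarithm into a martingale and a compensator shows that, when $c\le x\le C$,
$$\mathrm E_0|\log\Lambda_n(x)|\le C\big(n^{1/2}\|x-x_0\|_2+n\|x-x_0\|_2^2\big).\tag{1}$$

Let $(s_j,u_j)$, $1\le j\le K$, be the $K$ largest jumps of $L_c$ in time order, padded with zeros if there are too few. With $u_0=0$, write
$$L=\sum_{j=0}^Ks_j\delta_{u_j}+D.$$
The *oracle prior* has $D=0$ and makes the remaining free parameters uniform on a small fixed box centred at the truth. We say that $\Pi$ has the *oracle property* if $|D|=o_\Pi(\epsilon)$ and the posterior of $(a,s_0,\ldots,s_K,u_1,\ldots,u_K)$ merges with the oracle posterior. Rates are measured by
$$\Delta=\|x-x_0\|_2+|a-a_0|.$$

We use two identities repeatedly. The first is the Mecke formula (Last and Penrose (2018), Chapter 4). For $F\ge0$, and a sum over ordered $m$-tuples of distinct jumps $z_i=(s_i,u_i)$,
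$$\mathrm E\sum F(L_c;z_1,\ldots,z_m)=\int \mathrm EF\Big(L_c+\sum_is_i\delta_{u_i};z_1,\ldots,z_m\Big)\prod_i\nu(dz_i).\tag{2}$$
We call this *exposing* the jumps. The second is $\int\phi\,dL=\int(a\phi-\phi')x\,dt$, valid for Lipschitz $\phi$ with $\phi(1)=0$. It gives
$$\int\phi\,d(L-L_0)=(a-a_0)\int\phi x\,dt+\int(a_0\phi-\phi')(x-x_0)\,dt.\tag{3}$$
If $\phi$ is also fixed and piecewise linear, integration by parts yields
$$\Big|\int\phi\,d(L-L_0)-(a-a_0)\int\phi x_0\,dt\Big|\le C(1+a)\|Z-Z_0\|_\infty.\tag{4}$$
One such function is $g(u)$, the distance from $u$ to $\{\theta_0,\ldots,\theta_{K+1}\}$. Note that $\int g\,dL_0=0$.

## 3. Posterior Concentration

In this section $\kappa<\infty$, so $s\nu(s,u)\le H$ for a constant $H$. We allow $J_1,\ldots,J_K$ to depend on $n$, provided that
$$J_j\le C,\qquad J_j/\epsilon\to\infty,\qquad \liminf_nJ_j\rho(J_j)>0.\tag{5}$$
Fixed sizes satisfy (5). Put $w_j=\epsilon^2/J_j^2$, and take $n$ large.

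Let $B_R$ be the set on which $|a-a_0|$, $|D|$ and all $|s_j-J_j|$ are at most $R\epsilon$, and $|u_j-\theta_j|\le Rw_j$ for all $j$. On $B_R$ we have $c\le x\le C$ and $\Delta=O(\epsilon)$. By (2), the prior restricted to $B_R$ is
$$\Pi(da)\,p_0(s_0)\,ds_0\prod_{j=1}^K\nu(s_j,u_j)\,ds_j\,du_j\ \Pi_c(dD),\tag{6}$$
where $\Pi_c$ is the law of $L_c$.

We reach $B_R$ through larger sets whose complements can be tested. For $M\ge1$ let $W_j=[\theta_j-Mw_j,\theta_j+Mw_j]\cap[0,1]$, and put $\eta=1/(8a_0+16)$. Let $V_M$ be the set on which
$$\|Z-Z_0\|_\infty\le M\epsilon,\qquad \operatorname{osc}_{W_j}(Z-Z_0)\le\eta J_jMw_j\quad(0\le j\le K),\tag{7}$$
where osc is the supremum minus the infimum.

**Lemma 1.** *For $A\ge1$ there are events $E_n$ with $\limsup_n\mathrm P_0(E_n^c)\le C/A$ such that $\mathrm P_x(E_n)\le2e^{-cM}$ whenever $M\in\{A,2A,4A,\ldots\}$ and $(a,L)\notin V_M$. The constants do not depend on $A$.*

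**Proof.** Choose $c_0>0$ with $y(1)\ge2c_0$, and let $\hat Z(t)=\int_0^tdN/Y$. Let $E_n$ be the event that $Y(1)\ge c_0n$ and that, for every $M$ in the list, $\hat Z$ satisfies (7) with the right sides halved.

Under $\mathrm P_x$ the martingale $\int I(Y\ge c_0n)Y^{-1}(dN-Yx\,dt)$ equals $\hat Z-Z$ when $Y(1)\ge c_0n$. Its jumps are at most $1/(c_0n)$, and its predictable variation over an interval $T$ is at most $Z(T)/(c_0n)$. Under $\mathrm P_0$, Doob's inequality bounds the probability of a violation at level $M$ by $C/M$. Summation gives the first claim.

Suppose (7) fails. There is then an interval $T$ for which $v=|Z(T)-Z_0(T)|$ exceeds the corresponding right side, and $E_n$ forces $|\hat Z(T)-Z(T)|\ge v/2$. A martingale with jumps bounded by $k$ and predictable variation bounded by $\sigma^2$ exceeds $t$ in absolute value with probability at most $2\exp[-t^2/\{2(kt+\sigma^2)\}]$ (van de Geer (1995)). Hence
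$$\mathrm P_x(E_n)\le2\exp\big[-cnv^2/\{Z_0(T)+v\}\big].$$
Either $v>M\epsilon$ and $Z_0(T)\le C$, or $v>\eta J_jMw_j$ and $Z_0(T)\le CMw_j$. In both cases the bound is at most $2e^{-cM}$. ∎

Let $q=K+1$ if $a$ is known and $q=K+2$ otherwise. Define
$$\Psi_n=\int(1-e^{-s/\epsilon})\,d\nu,\qquad p_n=\epsilon^{q-K}e^{-\Psi_n}\prod_{j=1}^Kw_j^{3/2}.$$

**Lemma 2.** (i) *$\Pi(B_{2H})\ge cp_n$.*

(ii) *$\Pi(V_M)\le CM^Cp_n$ for all $M\ge1$.*

(iii) *For each $M$, $\lim_{R\to\infty}\limsup_n\Pi(V_M\setminus B_R)/p_n=0$.*

**Proof.** Let $Q_n$ be the law of the jump process with intensity $e^{-s/\epsilon}\nu$. Then
$$\Pi_c(dD)=e^{-\Psi_n}e^{|D|/\epsilon}Q_n(dD).\tag{8}$$
The $Q_n$ mean of $|D|$ is at most $H\epsilon$, so $\Pi_c(|D|\le2H\epsilon)\ge e^{-\Psi_n}/2$. By (5), $\nu(s_j,u_j)\ge c/J_j$ on $B_{2H}$. Since $\epsilon w_j/J_j=w_j^{3/2}$, (6) gives (i).

For (ii), call $j$ *active* if $M^2w_j\le c_1$, where $c_1$ is a small constant below a quarter of the smallest gap $\theta_{j+1}-\theta_j$. We have $\Psi_n\le C+H\log(1/\epsilon)$, and so $p_n\ge c\epsilon^C$. If $0$ is inactive then $M\ge c/\epsilon$ and (ii) is trivial. Suppose then that $0$ is active.

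*Step 1. Each active window contains mass.* On $V_M$, (4) with $\phi=g$ gives $a\ge a_0-CM\epsilon$. For active $j$, apply (3) with $\phi(t)=\{1-|t-\theta_j|/(Mw_j)\}^+$. The function $a_0\phi-\phi'$, extended by zero outside $W_j$, has variation at most $2a_0+4/(Mw_j)$. By (7), the last term of (3) is therefore at most $J_j/4$ in absolute value. Also $\int\phi x\le CMw_j$, so the first term is at least $-CM^2w_j\epsilon\ge-Cc_1J_j$. For small $c_1$ we obtain
$$L(W_j)\ge J_j/2.\tag{9}$$

*Step 2. Exposing the large jumps.* Fix an integer $r\ge H+3$ and tent functions $\phi_1,\ldots,\phi_r$ with disjoint supports in $[\theta_1/3,2\theta_1/3]$. These supports avoid the active windows. Put $z=|a-a_0|+M\epsilon$, and note that $(1+a)M\epsilon\le Cz$.

By (9), the indicator of $V_M$ is at most itself times $\prod2L(W_j)/J_j$, the product being over active $j$. Expand the product and expose one jump in each window. In $W_0$ the jump is either $s_0$ or a jump of $L_c$. For the rest of the proof, $D$ denotes the unexposed part of $L_c$, which has law $\Pi_c$. By (4), $(a,D)$ must lie in the set $U$ defined by
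$$X:=\int g\,dD\le Cz,\qquad\Big|\int\phi_i\,dD-(a-a_0)\int\phi_ix_0\Big|\le C(1+a)M\epsilon\quad(i\le r).\tag{10}$$

The exposed sizes are integrated against $s\nu(s,u)$ or $sp_0(s)$, both bounded. Hold everything else fixed. The values of $Z$ at the midpoints $(\theta_j+\theta_{j+1})/2$, for $j$ active, are a triangular affine function of these sizes, with diagonal entries at least $c/(1+a)$. By (7), each size thus contributes a factor at most $C(1+a)M\epsilon$. Each exposed time contributes at most $2Mw_j$. Since $w_j^{3/2}\ge cM^{-3}$ for inactive $j$,
$$\Pi(V_M)\le CM^C\epsilon\prod_{j=1}^Kw_j^{3/2}\ \mathrm E\{(1+a)^{K+1};U\}.\tag{11}$$
The term in which a jump of $L_c$ is exposed in $W_0$ obeys this bound with the extra factor $Mw_0$.

*Step 3. The small jumps.* We claim that
$$\mathrm E\{(|D|+z)^{1/2};U\mid a\}\le C\{(1+a)M\epsilon/z\}^r\,\mathrm E\{(|D|+z)^{1/2};X\le Cz\mid a\}.\tag{12}$$
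This is immediate if $z\le C'(1+a)M\epsilon$, for any fixed $C'$. Otherwise, with $C'$ large, (10) gives $\int\phi_i\,dD\ge cz$ for each $i$. Multiply the integrand by $\prod_i\{\int\phi_i\,dD/(cz)\}\ge1$ and expose one jump for each $i$. That jump is integrated against $s\phi_i(u)\nu(s,u)\le H\phi_i(u)$, while (10) confines $s\phi_i(u)$ to an interval of length $C(1+a)M\epsilon$. The exposed sizes are at most $Cz$, and the remainder still satisfies $X\le Cz$. This proves (12).

Next use $I(X\le Cz)\le e^Ce^{-X/z}$ and $|D|^{1/2}\le\sum s^{1/2}$, the sum being over the jumps of $D$. For fixed $a$, (2) gives
$$\mathrm E\Big(e^{-X/z}\sum s^{1/2}\Big)=\mathrm E(e^{-X/z})\int s^{1/2}e^{-sg(u)/z}\,d\nu\le Cz^{1/2}\,\mathrm E(e^{-X/z}),$$
because $g^{-1/2}$ is integrable. By Frullani's integral,
$$\Psi_n+\log\mathrm E(e^{-X/z})=\int\big(e^{-sg(u)/z}-e^{-s/\epsilon}\big)\,d\nu\le H\int_0^1\log\frac{z}{\epsilon g(u)}\,du.$$
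So $\mathrm E(e^{-X/z})\le C(z/\epsilon)^He^{-\Psi_n}$. As $r\ge H+3$ and $z\ge\epsilon$,
$$\mathrm E\big[\{(|D|+z)/\epsilon\}^{1/2};U\mid a\big]\le C(1+a)^rM^r(\epsilon/z)^2e^{-\Psi_n}.\tag{13}$$
If $a$ is unknown, $(1+a)^{r+K+1}p(a)$ is bounded and $\int(\epsilon/z)^2\,da\le2\epsilon$. Thus (11) and (13) give (ii), whether or not $a$ is known.

For (iii), fix $M$, so that all $j$ are eventually active. The term with the factor $Mw_0$ is $o(p_n)$. By (13), the part of the other term with $|D|+z>R\epsilon$ is at most $CM^CR^{-1/2}p_n$. On the remaining part $|D|$, $|a-a_0|$ and $J_j|u_j-\theta_j|$ are at most $R\epsilon$. The triangular system of Step 2 then gives $|s_j-J_j|\le CR\epsilon$, so the configuration lies in $B_{CR}$. ∎

**Theorem 3.** *If $\kappa<\infty$ and (5) holds, then $\lim_{R\to\infty}\limsup_n\mathrm E_0\Pi_n(B_R^c)=0$. For fixed shock sizes the same is true of the oracle posterior.*

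**Proof.** Jensen's inequality on $B_{2H}$, (1) and Lemma 2(i) give $\int\Lambda_n\,d\Pi\ge p_ne^{-O_P(1)}$. Every $(a,L)$ belongs to $V_M$ for all large $M$. So, by Lemma 1,
$$\mathrm E_0\Big\{I(E_n)\int_{B_R^c}\Lambda_n\,d\Pi\Big\}\le\Pi(V_A\setminus B_R)+\sum_{M=A,2A,\ldots}2e^{-cM}\Pi(V_{2M}).$$
Divide by $p_n$, apply Lemma 2, and let $n$, $R$ and $A$ tend to infinity in that order.

For the oracle prior and $M\le c/\epsilon$, (9) gives $u_j\in W_j$, and (4) with $\phi_1$ gives $|a-a_0|\le CM\epsilon$. The triangular system then shows that $V_M\subset B_{CM}$. Hence Lemma 2 holds with $p_n=\epsilon^{q+2K}$, and the same proof applies. ∎

## 4. Posterior Distributions

The true hazard is now fixed. Let $v_j=n(u_j-\theta_j)$ and $\xi=D/\epsilon$, and let
$$b=(s_0-J_0,\ldots,s_K-J_K,a-a_0)/\epsilon.$$
Coordinates for $a$ are omitted when it is known. Define
$$\langle f,h\rangle=\int fhx_0y\,dt,\qquad G_n(h)=\epsilon\int h\,(dN-Yx_0\,dt),$$
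and write $\|h\|^2=\langle h,h\rangle$. Let $G$ be the centred Gaussian process with covariance $\langle\cdot,\cdot\rangle$.

A jump at $u$ has score function $\chi_u(t)=e^{-a_0(t-u)}I(t\ge u)/x_0(t)$. The scores for $b$ are $\psi=(\chi_{\theta_0},\ldots,\chi_{\theta_K},\partial_a\log x_0)$. The first $K+1$ span the functions that are constant between shocks, and the last equals $-t$ plus such a function. Their Gram matrix therefore has an inverse $\Sigma$. Put $\hat b_n=\Sigma G_n(\psi)$, and decompose
$$\int\chi_u\,\xi(du)=\pi(\xi)^{\mathsf T}\psi+\xi^\perp,$$
with $\xi^\perp$ orthogonal to $\psi$. We also write $Q_n$ for the law of $\xi$ when $D$ has law $Q_n$.

**Theorem 4.** *Let $\kappa<\infty$.*

(i) *The posterior of $(b+\pi(\xi),v,\xi)$ merges with the product of the oracle posterior of $(b,v)$ and the posterior of $\xi$. The oracle posterior of $b$ merges with $\mathrm N(\hat b_n,\Sigma)$.*

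(ii) *If $\kappa=0$, the posterior of $\xi$ merges with $Q_n$ and the oracle property holds. If $\nu$ is finite, then also $\Pi_n(D=0)\to1$ in probability.*

(iii) *If $\kappa>0$, let $Q$ be the law of the gamma process with intensity $\kappa\alpha(u)s^{-1}e^{-s}$. Then $\hat b_n$ and the posterior of $\xi$ converge jointly in distribution, in the weak topology, to $\hat b\sim\mathrm N(0,\Sigma)$ and the independent random probability measure*
$$Q_G(d\xi)\propto\exp\big\{G(\xi^\perp)-\tfrac12\|\xi^\perp\|^2+|\xi|\big\}\,Q(d\xi).$$

The measure $e^{|\xi|}Q(d\xi)$ is the infinite dimensional Lebesgue measure of Tsilevich, Vershik and Yor (2001).

**Proof.** We expand the likelihood uniformly on $B_R$. Let $\tilde x$ be $x$ with $I(t\ge u_j)$ replaced by $I(t\ge\theta_j)$ for the $K$ large jumps. Then
$$(\tilde x/x_0-1)/\epsilon=h+O(\epsilon),\qquad h=b^{\mathsf T}\psi+\int\chi_u\,\xi(du),$$
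both uniformly and in variation. The functions $h$ are bounded in both senses. By integration by parts, $G_n$ is uniformly $O_P(1)$ on any class so bounded. Since $Y/n\to y$ uniformly, Taylor expansion gives
$$\log\Lambda_n(\tilde x)=G_n(h)-\tfrac12\|h\|^2+o_P(1).$$
The functions $x$ and $\tilde x$ differ only within $O(1/n)$ of the $\theta_j$, where there are $O_P(1)$ deaths. Thus $\log\Lambda_n(x)-\log\Lambda_n(\tilde x)=\ell_n(v)+o_P(1)$, where, with oriented integrals,
$$\ell_n(v)=\sum_{j=1}^K\int_{\theta_j}^{\theta_j+v_j/n}\Big\{J_jY\,dt-\log\frac{x_0(\theta_j)}{x_0(\theta_j-)}\,dN\Big\}.$$

Put $b^*=b+\pi(\xi)$ and note that $|\pi(\xi)|\le C|\xi|$. Consider the box on which $|b^*|$, $|v|$ and $|\xi|$ are at most $R$. By (6) and (8), the posterior on this box is, up to a uniform factor $1+o_P(1)$, proportional to
$$\mathrm N(db^*\mid\hat b_n,\Sigma)\times e^{\ell_n(v)}dv\times\exp\big\{G_n(\xi^\perp)-\tfrac12\|\xi^\perp\|^2+|\xi|\big\}Q_n(d\xi).\tag{14}$$
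The oracle posterior has the same form without the last factor. By Theorem 3, both posteriors give the box mass close to one for large $R$. This proves (i).

Under $Q_n$ the jumps of $\xi$ have intensity $\epsilon\nu(\epsilon s,u)e^{-s}$. This is at most $Hs^{-1}e^{-s}$ and tends to $\kappa\alpha(u)s^{-1}e^{-s}$. If $\kappa=0$, then $|\xi|\to0$ in $Q_n$ probability. The last exponent in (14) is $O_P(1)|\xi|$ on the box, so the posterior of $\xi$ merges with $Q_n$. A vanishing shift of a normal law is negligible in total variation, so the oracle property follows. If $\nu$ is finite, $Q_n(\xi=0)\to1$. This proves (ii).

If $\kappa>0$, then $Q_n\to Q$ weakly and $Q(|\xi|=R)=0$. By the martingale central limit theorem, $u\mapsto G_n(\chi_u^\perp)$ converges in distribution, in the uniform norm, to a continuous Gaussian process. The convergence is joint with $G_n(\psi)$, and orthogonality makes the limits independent. Also $\|\xi^\perp\|$ is weakly continuous in $\xi$. Hence the last factor of (14), restricted to $|\xi|\le R$, converges to the stated unnormalised measure, jointly for finitely many $R$.

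Let $m(R)$ be the mass of this limit. By Theorem 3, for large $R$ the ratio $m(R)/m(R')$ is close to one with high probability, uniformly in $R'>R$. So $m(\infty)<\infty$ almost surely, and the restriction can be removed. ∎

**Corollary 5.** *If $\kappa=0$, credible intervals formed from posterior quantiles have their nominal limiting coverage for each $J_j$, for $a_0$ when it is unknown, and for $e^{-Z_0(t)}$, $0<t\le1$. If $0<\kappa<\infty$ and $a$ is unknown, every lower credible bound for $a$ has limiting coverage strictly below its nominal level.*

**Proof.** The first claim follows from Theorem 4 and the delta method, since $Z(t)$ is a smooth function of $(a,s_0,\ldots,s_K)$ up to an error $O(|D|+\sum|u_j-\theta_j|)$.

For the second, let $\bar t_j$ be the mean of $t$ on $(\theta_j,\theta_{j+1})$ with weight $x_0y$. For $u$ in this interval, the $a$ coordinate $\pi_a(\delta_u)$ is a negative multiple of $\int_u^{\theta_{j+1}}(t-\bar t_j)x_0y\,dt>0$. So $\pi_a(\xi)<0$ for $Q_G$ almost every $\xi$. With $\sigma^2=\Sigma_{aa}$, and $\Phi$ the standard normal distribution function, $\Pi_n(a\le a_0)$ converges in distribution to
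$$\int\Phi\big[\{\pi_a(\xi)-\hat b_a\}/\sigma\big]\,Q_G(d\xi)<\Phi(-\hat b_a/\sigma).$$
The right side is uniform on $(0,1)$. Given $Q_G$, the left side is continuous and strictly decreasing in $\hat b_a$. It therefore falls below any $\gamma\in(0,1)$ with probability greater than $\gamma$. ∎

## 5. Prior Specifications

We can now say exactly which Lévy measures have each property.

**Theorem 6.** *Assume* (A1)–(A3).

(i) *$\Delta=O_\Pi(\epsilon)$ if and only if $\kappa<\infty$. If $\kappa=\infty$, then $\Pi_n(\Delta\le M\epsilon)\to0$ in probability for every $M$.*

(ii) *The oracle property holds if and only if $\kappa=0$.*

(iii) *Fix $K\ge1$, $a_0$, $J_0$, the shock times and $\bar J>0$. Then*
$$\lim_{M\to\infty}\limsup_n\ \sup_{0\le J_1,\ldots,J_K\le\bar J}\mathrm E_0\Pi_n(\Delta>M\epsilon)=0$$
*if and only if $0<\kappa<\infty$.*

**Proof.** Sufficiency in (i) is Theorem 3. Let $\kappa=\infty$, and let $m(L)$ count the jumps in $A_n=[\epsilon,2\epsilon]\times[\theta_1/3,2\theta_1/3]$. Then $\nu(A_n)\to\infty$. On $\{\Delta\le M\epsilon\}$, (4) with $\phi=g$ gives $m(L)\le C$. On the same set $x\ge c$ on $[\theta_1/3,1]$, because $e^{at}x(t)$ is non-decreasing and $x$ is close to $x_0$ in $L^2$.

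Adding a jump $(s,u)\in A_n$ multiplies $x$ by $1+f$, where $f(t)=se^{au}I(t\ge u)/\{e^{at}x(t)\}$. The supremum and variation of $f$ are $O(\epsilon)$. The log likelihood changes by at least
$$\int f\,(dN-Yx_0\,dt)-\int f(x-x_0)Y\,dt-\tfrac12\int f^2\,dN\ge-O_P(1),$$
uniformly on the set. Write $I\{m(L)\ge1\}$ as the sum of $1/m(L)$ over the jumps in $A_n$, and apply (2). This gives
$$1\ge\Pi_n\{m(L)\ge1\}\ge e^{-O_P(1)}\,\frac{\nu(A_n)}{C+1}\,\Pi_n(\Delta\le M\epsilon),$$
which proves (i).

Sufficiency in (ii) is Theorem 4(ii). The oracle property implies $\Delta=O_\Pi(\epsilon)$, which excludes $\kappa=\infty$. It also implies $|\xi|=o_\Pi(1)$, which excludes $0<\kappa<\infty$ by Theorem 4(iii).

For (iii), note first that changing the true hazard uniformly by $O(\epsilon)$ gives mutually contiguous laws, by (1). Let $0<\kappa<\infty$ and take any sequence of shock sizes. Along a subsequence, each $J_j/\epsilon$ is bounded or tends to infinity. Delete the shocks of the first kind. This preserves contiguity and changes $\Delta$ by $O(\epsilon)$. The remaining shocks satisfy (5), so Theorem 3 gives the uniform rate.

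The case $\kappa=\infty$ fails by (i). If $\kappa=0$, take $J_K=h\epsilon$ and the other sizes fixed and positive. Let $\phi$ be a fixed narrow tent of height one at $\theta_K$. Theorem 4(ii) for the hazard without this shock, together with contiguity, gives $\int\phi\,dL=o_\Pi(\epsilon)$. But on $\{\Delta\le M\epsilon\}$, (4) gives $\int\phi\,dL\ge(h-CM)\epsilon$. Taking $h>CM$ shows that the supremum tends to one for every $M$. ∎

## 6. Consistency for the Number of Shocks

Nieto-Barajas and Walker attach to each observed death time $t_i$ a latent variable $S_i$, the time of the jump responsible for it. Given $(a,L)$ and the data, these are independent with
$$\mathrm P(S_i=u)=c_i(u)/x(t_i),\qquad c_i(u)=L\{u\}e^{-a(t_i-u)}I(u\le t_i).$$
Let $K_n$ be the number of distinct non-zero $S_i$. This is the number of clusters seen in the Gibbs sampler, and it is finite even when $L$ has infinitely many jumps. Put
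$$\bar\alpha=\int_0^1\alpha(u)\,du,\qquad\lambda_n=\bar\alpha\int_{1/n}^{1/\sqrt n}\rho(s)\,ds.$$

**Theorem 7.** *Assume* (A1)–(A3).

(i) *If $\kappa=0$, the posterior of $K_n-K$ merges with $\mathrm{Po}(\lambda_n)$.*

(ii) *If $0<\kappa<\infty$, then $\lambda_n\sim\frac12\kappa\bar\alpha\log n$, and the posterior of $(K_n-\lambda_n)/\lambda_n^{1/2}$ converges weakly to $\mathrm N(0,1)$, in probability.*

(iii) *If $\kappa=\infty$, then $\Pi_n(K_n\le k)\to0$ in probability for every $k$.*

*Consequently $\Pi_n(K_n=K)\to1$ in probability if and only if $\int_{s^2}^s\rho\to0$ as $s\to0$.*

**Proof.** First let $\kappa<\infty$. The last exponent in (14) is $O_P(1)$ on each box. So any function of $D$ that is bounded, or vanishes, in $Q_n$ probability is $O_\Pi(1)$, or $o_\Pi(1)$. Under $Q_n$ the intensity of $D$ is at most $H_ns^{-1}e^{-s/(2\epsilon)}$, where
$$H_n=\sup_{s,u}s\nu(s,u)e^{-s/(2\epsilon)}.$$
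This sequence is bounded, and tends to zero if $\kappa=0$.

Let $m_n$ count the jumps of $D$ of size at least $1/n$. Under $Q_n$ it is Poisson with mean $\lambda_n+O(H_n)$. On $B_R$, a death after time $u$ selects a jump $(s,u)$ with probability between $cs$ and $Cs$. With probability tending to one, there are at least $cn(1-u)$ deaths after $u$, for all $u\le1-n^{-1/4}$. Hence the conditional mean of $|K_n-K-m_n|$ is at most
$$o(1)+Cn\sum_{s<1/n}s+\sum_{s\ge1/n}\big\{e^{-cns(1-u)}+I(u>1-n^{-1/4})\big\}.\tag{15}$$
The sums are over the jumps of $D$, and the first term covers the $K$ large jumps. Since $\int_0^1e^{-cns(1-u)}du\le1/(cns)$, the $Q_n$ mean of (15) is at most $CH_n+o(1)$. So $K_n-K-m_n$ is $O_\Pi(1)$, and is $o_\Pi(1)$ if $\kappa=0$. Theorem 4(ii) now gives (i).

For (ii), split the jumps of $D$ at size $\epsilon/\log n$. Under $Q_n$ the two parts are independent, and the smaller jumps contribute $o(1)$ to $|\xi|$ in probability. Deleting them changes the last exponent in (14) by a vanishing amount, and changes $I(|\xi|\le R)$ with vanishing probability. Their posterior therefore merges with their law under $Q_n$. The number of them above $1/n$ is then Poisson with mean $\lambda_n+O(\log\log n)$, while the larger jumps number $O_\Pi(\log\log n)$. This gives (ii).

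Now let $\kappa=\infty$. For each $\gamma>0$, the prior gives positive mass to a set with $c\le x\le C$ and $\|x-x_0\|_2\le\gamma$. By (1) and Jensen's inequality, $\int\Lambda_n\,d\Pi\ge e^{-o_P(n)}$. For $C_1$ large, $Z(1)>C_1$ implies $\mathrm P_x\{Y(1)\ge c_0n\}\le e^{-cn}$. Also $\Pi(1+a>\gamma n)$ is exponentially small. So both events are negligible under the posterior, and it suffices to bound the probability of
$$F=\{K_n\le k,\ Z(1)\le C_1,\ 1+a\le\gamma n\},\qquad 0<\gamma<1.$$

The posterior of $(a,L,S)$ has weight $\exp(-\int xY)\prod_ic_i(S_i)$ with respect to the prior and counting measure. For a constant $B$, define two events:

- $F_i$: $K_n\le k$, $1+a\le\gamma n$, $c_i(S_i)\le B$, and another death shares the value $S_i$;
- $F_i'$: $K_n\le k+1$, and $S_i$ is non-zero and unshared.

Fix $a$ and the other latent variables. In $F_i$, summing over $S_i$ contributes at most $(k+1)B$. In $F_i'$, exposing the jump at $S_i$ contributes
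$$\mu_i=\int_{u\le t_i}se^{-a(t_i-u)}\exp\Big\{-s\int_u^1e^{-a(t-u)}Y\,dt\Big\}\,d\nu.$$
The inner integral is at most $2n/(1+a)$. Restricting to $s\le(1+a)/n$ shows that $\mu_i\ge c\kappa_\gamma/n$ when $t_i\ge1/2$ and $1+a\le\gamma n$. Here $\kappa_\gamma=\inf_{s\le\gamma}s\rho(s)$. Thus $\Pi_n(F_i)\le Cn\Pi_n(F_i')/\kappa_\gamma$ for these $i$. At most $k+1$ of the $F_i'$ occur together, so
$$\sum_{t_i\ge1/2}\Pi_n(F_i)\le Cn/\kappa_\gamma.$$

On $F$, the deaths with $c_i(S_i)>B$ lie in at most $k+1$ intervals of total length at most $C_1/B$. At most $k+1$ deaths are unshared. By the Glivenko–Cantelli theorem, for $B$ large at least $cn$ of the events in the last sum occur on $F$, with $\mathrm P_0$ probability tending to one. Hence $\Pi_n(F)\le C/\kappa_\gamma$, and letting $\gamma\to0$ gives (iii). The final statement follows from the three cases. ∎

A common remedy for spurious clusters is to put a prior on the precision of the process. Here it repairs the estimates, but not the count.

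**Theorem 8.** *Assume* (A1)–(A3) *with $0<\kappa<\infty$. Give $L_c$ the intensity $\omega\nu$, where $\omega$ has a gamma prior of shape $\zeta>0$ and is independent of $(a,s_0)$. Then the oracle property holds and, in probability,*
$$\Pi_n(K_n=K+m)\to\frac{\Gamma(K+\zeta+m)}{m!\,\Gamma(K+\zeta)}\,2^{-K-\zeta-m},\qquad m=0,1,\ldots.$$

**Proof.** We track $\omega$ in Lemma 2, first for $M\le c/\epsilon$, when all $j$ are active. For $\omega\le1$ we can keep the same $H$ and $r$. Each of the $K$ large jumps contributes a factor $\omega$. The bounds therefore hold uniformly, with $p_n$ replaced by $\epsilon^{q+2K}\omega^Ke^{-\omega\Psi_n}$.

For $\omega>1$, again keep $r$. Each exposure costs a factor $\omega$, while $\mathrm E(e^{-X/z})$ decreases in $\omega$. So $\Pi(V_M\mid\omega)\le C\omega^CM^C\epsilon^{q+2K}e^{-\Psi_n}$.

Now $\Psi_n\sim\frac12\kappa\bar\alpha\log n$. Integration over $\omega$ gives Lemma 2 with $p_n=\epsilon^{q+2K}\Psi_n^{-K-\zeta}$, the range $M>c/\epsilon$ being trivial as before. So Theorem 3 holds.

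In (14), $Q_n(d\xi)$ is replaced by the probability measure proportional to
$$\omega^Ke^{-\omega\Psi_n}\,\Pi(d\omega)\,Q_{n,\omega}(d\xi),\tag{16}$$
where $Q_{n,\omega}$ is built from $\omega\nu$. Under (16), $\omega\Psi_n$ converges in distribution to $\mathrm{Ga}(K+\zeta,1)$. Thus $\omega\to0$, and hence $|\xi|\to0$, in probability. As in Theorem 4(ii), the oracle property holds and the posterior of $(\omega,\xi)$ merges with (16).

In the bound for (15), $H_n$ becomes $\omega H_n$, so $K_n-K-m_n=o_\Pi(1)$. Given $\omega$, under (16), $m_n$ is Poisson with mean $\omega\{\lambda_n+O(1)\}$. Since $\lambda_n/\Psi_n\to1$, its limit is the Poisson mixture with mixing law $\mathrm{Ga}(K+\zeta,1)$. This is the stated negative binomial law. ∎

## 7. Examples

**Example 1.** The prior of Nieto-Barajas and Walker has $\rho=1$. With $\beta>0$ its Lévy measure is finite, so it has the oracle property and recovers $K$. In particular it estimates $a$ as efficiently as the oracle does, although every $a>a_0$ reproduces $x_0$ exactly with the measure $dL=dL_0+(a-a_0)x_0\,dt$.

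In their constant hazard specification the intensity is proportional to $a$, and these conclusions are unchanged. In Lemma 2 each exposure gains a factor $a$, which the tail of $p$ absorbs, and $\Psi_n$ is bounded. On $B_R$, the prior probability of $D=0$ given $a$ has a positive limit, while that of $0<|D|\le R\epsilon$ vanishes.

**Example 2.** The generalized gamma processes of Brix (1999) have $\rho(s)\propto s^{-1-\sigma}$ with $\sigma<1$; take $\beta>0$. The three regimes are $\sigma<0$, $\sigma=0$ and $\sigma>0$. The case $\sigma=0$ with $a$ fixed at zero is the model of Dykstra and Laud (1981), with a jump at the origin.

**Example 3.** Let $l(s)=\log(e+1/s)$ and $\beta>0$. The density $\rho(s)=1/\{sl(s)\}$ has the oracle property, but $\lambda_n\to\bar\alpha\log2$, so $\Pi_n(K_n=K)\to2^{-\bar\alpha}$. The density $\rho(s)=1/[sl(s)\log\{1+l(s)\}]$ produces infinitely many jumps in every interval, and yet $K_n$ is consistent. Thus a finite Lévy measure is not necessary for consistency.

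## 8. Discussion

Two scales explain the results. A jump becomes visible in the likelihood at size $n^{-1/2}$, but it already attracts a latent variable at size $n^{-1}$. Estimation depends on the Lévy mass near the first scale, and the number of clusters depends on the mass between the two. For the gamma process, the mass between the scales is asymptotically equal to the mass above $n^{-1/2}$. This is the source of the powers of two in Theorem 8.

The results assume a bounded observation interval and a fixed number of shocks. The uniformity in Theorem 6 is over the sizes of the shocks, with their times fixed. We have not treated shocks that approach each other, or a true driving measure with a continuous part. In those cases small jumps are needed for approximation, and the comparison between Lévy measures may be different.
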